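# The turning point in the stability of the $k$-means algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many centers $k$-means can use before its clustering stops being reproducible from one sample to the next. For every smooth positive density on an interval and every initialization scheme, the instability with $k$ centers and $n$ points has order $\min\{1,k^2/\sqrt n\}$ throughout the range $C\le k\le n/C$. In this range the algorithm is therefore stable exactly when $k=o(n^{1/4})$. Below this threshold we also find the leading constant. In dimensions $d=2,3$ we prove that even the global optimum is unstable once $k$ exceeds a constant multiple of $n^{d/4}$. No symmetry of the distribution is needed.

## 1. Introduction

A common way to choose the number $k$ of clusters is to cluster several samples and prefer values of $k$ for which the results agree. To interpret such scores, one has to know how they depend on $k$. Bubeck, Meilă and von Luxburg (2009) studied this question for $k$-means as it is really run, local optima included. For two separated Gaussians on the line, they showed that two centers give stable results and three do not, because the extra center may start in either cluster. They noted that their analysis does not extend to many centers. They also asked for the "turning point" at which the algorithm is most unstable as $k$ grows towards the sample size $n$.

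We answer this question on the line, up to constant factors. The intuition is as follows. At a fixed point of $k$-means, each cell boundary is tied to its two neighbors like a bead on an elastic string. A cell holds about $n/k$ points, so sampling noise moves its mean by a fraction $\sqrt{k/n}$ of its length. These $k$ small forces bend the whole string by about $k^{3/2}\sqrt{k/n}=k^2/\sqrt n$ cell lengths. When this number reaches one, clusterings of different samples no longer line up. The corresponding count in dimension $d\le3$ gives $k^{2/d}/\sqrt n$.

This argument ignores that the forces depend discontinuously on the boundaries. It also ignores that an initialization may inspect the data and choose among many fixed points. We show that neither effect changes the answer:

- On the line, the instability grows like $k^2/\sqrt n$ until $k\asymp n^{1/4}$. It then stays of order one at least until $k$ is a fixed fraction of $n$ (Theorem 1). No initialization and no number of restarts can change this order.
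- For large $k=o(n^{1/4})$, the initialization does not even affect the leading constant, which we compute (Theorem 2).
- For $d=2,3$, the global optimum is unstable from $k\asymp n^{d/4}$ on (Theorem 9).

Our assumptions cover Gaussian mixtures truncated to a bounded interval. For such a mixture, instability caused by competing initial configurations is confined to a bounded range of $k$. Stability then returns, and is lost again at $n^{1/4}$ for a different reason.

Earlier stability theory keeps $k$ fixed. Ben-David et al. (2006, 2007) relate stability of the global optimum to its uniqueness. Shamir and Tishby (2008), building on Pollard (1982), obtain the rate $n^{-1/2}$. The survey of von Luxburg (2010) stresses that scores grow with $k$ and that their normalization is poorly understood. Later work on the actual algorithm treats the recovery of mixture components (Lu and Zhou, 2016; Qian et al., 2020) and failure in high dimension (Lederman et al., 2026).

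The closest result for growing $k$ is due to Wong (1984). He showed that the *lengths* of locally optimal cells on the line are asymptotically proportional to $f^{-1/3}$. Stability depends on the *positions* of the cells, which accumulate the errors in all the lengths. To our knowledge, its order for growing $k$ was not known even for the global optimum.

## 2. Notation and assumptions

Let $X_1,\dots,X_n$ be independent with law $P$ and density $f$, and let $P_n$ be their empirical measure. Distinct centers $c=(c_1,\dots,c_k)$ in $[0,1]^d$ define Voronoi cells $\mathcal C_j$. On the line we order the centers and break ties to the left. The objective function is $W_n(c)=\sum_i\min_j|X_i-c_j|^2$. We call $c$ a *fixed point* if
$$\sum_{i:\,X_i\in\mathcal C_j}(X_i-c_j)=0\qquad\text{for all }j.$$
Cells without sample points are allowed.

A *$k$-means procedure* is any measurable, possibly randomized rule that returns a fixed point. This includes the usual algorithm run to convergence from any $k$ distinct centers in the domain, with or without restarts. It also includes the *ideal algorithm*, which returns a global minimizer of $W_n$.

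The minimal matching distance and the instability are
$$d_{\rm MM}(\mathcal C,\mathcal C')=\min_\pi\sum_jP(\mathcal C_j\setminus\mathcal C'_{\pi(j)}),\qquad 
\operatorname{Instab}(k,n)=\mathbb E\,d_{\rm MM}(\mathcal C,\mathcal C').$$
Here $\pi$ ranges over permutations. In the expectation, $\mathcal C$ and $\mathcal C'$ come from independent runs on independent samples.

**Assumption 1** (Section 3). We have $d=1$, and $f$ is a positive $C^3$ density on $[0,1]$.

**Assumption 2** (Section 4). We have $d\in\{2,3\}$. The density $f$ on $[0,1]^d$ is bounded above and away from zero, and is $C^2$ on some open ball.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $f$. We use the following maximal inequality. Let $\mathcal G$ be a class of $P$-centered functions bounded by $B$, with $L^2(P)$ norms below $\sigma$. Suppose that its bracketing numbers satisfy $\int_0^\sigma(1+\log N_{[\,]}(t,\mathcal G,L^2(P)))^{1/2}dt\lesssim\sigma$. Then
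$$\Big\|\sup_{g\in\mathcal G}|P_ng|\Big\|_8\lesssim\frac{\sigma}{\sqrt n}+\frac Bn.\tag{1}$$
The first moment bound is Lemma 3.4.2 of van der Vaart and Wellner (1996). The eighth moment follows by Theorem 6.20 of Ledoux and Talagrand (1991).

## 3. The elastic string approach

Let $F(x)=\int_0^xf^{1/3}\big/\int_0^1f^{1/3}$, the classical change of variable of Panter and Dite (1951). Let $p$ be the density of $F(X_1)$, and put $G(s,t)=\min(s,t)-st$.

**Theorem 1 (Order of the instability).** Under Assumption 1 there is a constant $C$, depending only on $f$, such that for $C\le k\le n/C$ and every $k$-means procedure,
$$\frac1C\min\Big\{1,\frac{k^2}{\sqrt n}\Big\}\le\operatorname{Instab}(k,n)\le C\min\Big\{1,\frac{k^2}{\sqrt n}\Big\}.$$

**Theorem 2 (The stable range).** Under Assumption 1, let $k\to\infty$ with $k=o(n^{1/4})$. Uniformly over all $k$-means procedures,
$$\frac{\sqrt n}{k^2}\operatorname{Instab}(k,n)\longrightarrow\frac4{\sqrt{3\pi}}\int_0^1p(s)\Big(\int_0^1\frac{G(s,t)^2}{p(t)}\,dt\Big)^{1/2}ds.$$
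For the uniform distribution the limit is $2/(9\sqrt\pi)$. Moreover, the expected largest distance between two fixed points of the *same* sample is $o(k^2/\sqrt n)$.

The plan of the proof is as follows. We write the fixed point condition as a difference equation (Section 3.1). On a short enough stretch of cells, all its solutions with given end points follow one linear statistic of the sample (Section 3.2). For $k\le n^{1/4}$ the stretch can be the whole interval, which gives the upper bounds (Section 3.3). For the lower bound, we show that this statistic prevents fixed points from following any prescribed partition (Section 3.4).

### 3.1 Fixed points as solutions of a difference equation

Throughout Section 3, positions of boundaries and lengths of sets are measured in the coordinate $y=F(x)$. Centers and means stay in the original coordinate. Lengths in either coordinate are comparable to $P$-masses.

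Let $\mu(y,z)$ be the $P$-mean of the interval between $b=F^{-1}(y)$ and $F^{-1}(y+z)$, where $z$ may have either sign. Put $\Psi(y,z)=2F'(b)(\mu(y,z)-b)$.

**Proposition 3 (Population means).** We have $\Psi(y,z)/z\asymp1$ and $\Psi(y,z)=z+z^3R(y,z)$, where $R$ is bounded and Lipschitz.

*Proof.* With $w=z\int_0^1(F^{-1})'(y+sz)\,ds$ we have
$$\mu-b=w\,\frac{\int_0^1sf(b+sw)\,ds}{\int_0^1f(b+sw)\,ds}.$$
Thus $\Psi/z$ extends to a positive $C^3$ function on the compact convex set where $y,y+z\in[0,1]$. Put $t=z/F'(b)$. Since $F''/F'=f'/(3f)$,
$$w=t-\frac{f'(b)}{6f(b)}t^2+O(|t|^3),\qquad \mu-b=\frac w2+\frac{f'(b)}{12f(b)}w^2+O(|w|^3)=\frac t2+O(|t|^3).$$
So $\Psi/z$ has value $1$ and $z$-derivative $0$ at $z=0$. Taylor's formula with integral remainder gives $R\in C^1$. ∎

A *chain* of length $L$ is the sequence $y_0<\dots<y_L$ of end points of $L$ consecutive cells of some fixed point. For any increasing sequence we write $z_j=y_j-y_{j-1}$ and $b_j=F^{-1}(y_j)$. We denote its $j$-th cell by $\mathcal C_j$ and the $P$-mean of that cell by $\mu_j$.

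For a chain, let $e_j=c_j-\mu_j$. The identity $2b_j=c_j+c_{j+1}$ becomes
$$\Psi(y_j,z_{j+1})+\Psi(y_j,-z_j)=-2F'(b_j)(e_j+e_{j+1}),\qquad 1\le j<L.\tag{2}$$
A *population chain* is an increasing solution of (2) with zero right side. One exists for any two end points and any length $L$: take an optimal $L$-point quantizer of $P$ restricted to that interval.

Given a length scale $h$, put
$$M=nh,\qquad N=\min\{M^{1/3},1/h\},\qquad\varepsilon=M^{-1/2}\log M.$$
We always assume that $h$ and $1/M$ are below a small constant depending on $f$. For an interval $A$ of length at most $3Nh$, let $\Omega(A,h)$ be the event that
$$|P_n(J)-P(J)|\le\varepsilon(h+|J|)\quad\text{for every interval }J\text{ meeting }A.$$

**Proposition 4 (Nearby cells have similar lengths).** The event $\Omega(A,h)$ has probability at least $1-1/M$. On this event, every chain of length at most $N$ whose cells all meet $A$ satisfies $|e_j|\lesssim\varepsilon(h+z_j)$ and
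$$\Big|\frac h{h+z_i}-\frac h{h+z_j}\Big|\lesssim h+M^{-1/7}\qquad\text{for all }i,j.\tag{3}$$
Inequality (3) also holds for every population chain of length at most $N$.

*Proof.* Rounding the end points of $J$ inwards and outwards to multiples of $1/n$ changes $P(J)$ by $O(h/M)$. This is negligible compared with $\varepsilon h$. There are $O(iM^3)$ rounded intervals with length in $[(i-1)h,ih)$. By Bernstein's inequality, each has discrepancy above $\varepsilon ih/2$ with probability at most $2\exp(-i\log^2M/C)$. Summing over $i\ge1$ proves the first claim.

Put $s_j=h+z_j$. A subinterval of $\mathcal C_j$ either meets $A$ or is the difference of two subintervals that do. Its discrepancy is therefore at most $2\varepsilon s_j$. The fixed point condition and integration by parts give
$$P(\mathcal C_j)|e_j|=\big|(P_n-P)[(x-c_j)\mathbf 1_{\mathcal C_j}]\big|\lesssim z_j\varepsilon s_j.$$
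Hence $|e_j|\lesssim\varepsilon s_j$.

From (2) and $\Psi/z\asymp1$ we first obtain $s_{j+1}\asymp s_j$. The expansion of $\Psi$ then gives $|s_{j+1}-s_j|\lesssim s_j^3+\varepsilon s_j$, so
$$|h/s_{j+1}-h/s_j|\lesssim hs_j+\varepsilon.$$
Sum over $j$, using $\sum s_j\le2$ and $N\varepsilon\lesssim M^{-1/7}$. For population chains the same argument applies with $e_j=0$. ∎

**Corollary 5 (No large cells).** Let $h_1=\max\{1/k,n^{-1/4}\}$. With probability at least $1-1/(nh_1)$, every cell of every fixed point has length at most $4h_1$.

*Proof.* Take $h=h_1$ and $A=[0,1]$, so that $N=1/h_1\le k$. Every cell belongs to a chain of length $\lfloor N\rfloor$. If one cell of this chain is longer than $4h_1$, then by (3) all of them are longer than $3h_1$. They cannot fit into $[0,1]$. ∎

### 3.2 Linearizing all fixed points at once

Fix a population chain $\bar y$ of length $L\ge10$, and put
$$h=\frac{\bar y_L-\bar y_0}L,\qquad M=nh,\qquad\lambda=\sqrt{L^3/M}.$$
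We assume $\lambda\le1$, so $L\le N$. Note that $\lambda\ge M^{-1/2}$. For an increasing sequence $y_0,\dots,y_L$ define
$$u_j=\frac{y_j-\bar y_j}h,\qquad \operatorname{osc}(y)=L\Big(\frac{\max_jz_j}{\min_jz_j}-1\Big),$$
$$g_j^y(x)=\frac{2F'(b_j)}h\sum_{i\in\{j,j+1\}}\frac{(x-\mu_i)\mathbf 1_{\mathcal C_i}(x)}{P(\mathcal C_i)}.$$
The linear prediction for the displacement $u$ is
$$U_i=\sum_{j=1}^{L-1}G_{ij}\,P_ng_j^{\bar y},\qquad G_{ij}=L\,G(i/L,j/L).$$
With $\Delta u_j=u_{j+1}-2u_j+u_{j-1}$, it satisfies $\Delta U_j=-P_ng_j^{\bar y}$ and $U_0=U_L=0$.

**Proposition 6 (Linearization).** There are an event of probability at least $1-1/M$ and a random variable $T\ge\max_j|U_j|/\lambda$ with $\mathbb ET^2\lesssim1$ such that the following holds. On the event, every chain $y$ of length $L$ with $|u_0|,|u_L|\le\lambda$ satisfies

(a) $\max_j|u_j|\le\lambda T$;

(b) $\operatorname{osc}(y)\le\lambda T+O(h)$;

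(c) $\max_j|u_j-U_j|\le\max\{|u_0|,|u_L|\}+\lambda(\sqrt\lambda+h)T$.

*Proof.* The event is $\Omega(A,h)$ with $A=[\bar y_0-h,\bar y_L+h]\cap[0,1]$. Call a sequence in $[0,1]$ *regular* if its increments lie in $[h/2,2h]$. By (3), $\bar y$ is regular. So is every chain under consideration, because its mean increment is within $h/5$ of $h$.

For a vector $a=(a_1,\dots,a_{L-1})$ put
$$[a]=L\max_I\Big(\frac L{|I|}\Big)^{1/4}\Big|\sum_{j\in I}a_j\Big|,$$
where $I$ ranges over intervals of integers. Then $[a]\le L^2\max_j|a_j|$. Let $\|u\|=|u_0|+|u_L|+[\Delta u]$ and $v_j=u_j-u_{j-1}$. Summing differences gives
$$|v_i-v_j|\le\frac{[\Delta u]}L\Big(\frac{|i-j|}L\Big)^{1/4},\qquad|v_j|\le\frac{\|u\|}L,\qquad|u_j|\le2\|u\|.\tag{4}$$

*Step 1: the equation for $u$.* The left side of (2) equals $z_{j+1}-z_j+\rho_j(y)$, where
$$\rho_j(y)=z_{j+1}^3R(y_j,z_{j+1})-z_j^3R(y_j,-z_j).$$
By (4) and $h\le1/L$, we have $|\rho_j(y)-\rho_j(\bar y)|\lesssim h^3\|u\|/L$. For the right side, Proposition 4 gives
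$$\frac{P_n[(x-\mu_j)\mathbf 1_{\mathcal C_j}]}{P(\mathcal C_j)}=e_j\frac{P_n(\mathcal C_j)}{P(\mathcal C_j)}=e_j+O(\varepsilon^2h).$$
Subtract the equation for $\bar y$ from (2) and divide by $h$. This yields $\Delta u_j=-P_ng_j^y+\omega_j$ with $|\omega_j|\lesssim h^2\|u\|/L+\varepsilon^2$. Since $L^2\varepsilon^2\le\lambda M^{-1/3}\log^2M\lesssim\lambda^{3/2}$, we obtain
$$[\Delta(u-U)]\le[P_ng^y-P_ng^{\bar y}]+O\big(h\|u\|+\lambda^{3/2}\big).\tag{5}$$

*Step 2: a uniform bound on the noise.* For $r\ge\lambda$, let $\mathcal Y_r$ be the deterministic set of regular sequences with $\|u\|\le r$. Let $Z(r)=\sup_{y\in\mathcal Y_r}[P_ng^y-P_ng^{\bar y}]$. We claim that
$$\|Z(r)\|_8\lesssim\lambda\sqrt r,\qquad\big\|[\Delta U]\big\|_8\lesssim\lambda.\tag{6}$$

Fix $I$ and write $g_I^y=\sum_{j\in I}g_j^y$. This function is centered, is $O(1/h)$, and is supported on $|I|+1$ cells. Let $y,y'$ be regular with $\max_j|y_j-y_j'|\le\delta h$.

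If $\delta\le1/10$, the quantities $F'(b_j)$, $\mu_j$ and $P(\mathcal C_j)$ for the two sequences differ by $O(\delta h)$. Hence $|g_I^y-g_I^{y'}|$ is $O(1/h)$ within distance $\delta h$ of the $|I|+2$ relevant points $y'_j$. It is $O(\delta/h)$ on the rest of the corresponding cells of $y'$, and zero elsewhere. If $\delta>1/10$, it is $O(1/h)$ on the $\delta h$-neighborhood of these cells and zero elsewhere. In both cases it is dominated by a function that depends only on $(y',\delta,I)$ and has squared $L^2(P)$ norm $O(|I|\delta/h)$.

For $0<\theta\le1$ let $\ell=\max\{1,\lfloor L\theta^{4/5}\rfloor\}$. Record $u_j$, rounded to a multiple of $\theta r$, at $j=0,\ell,2\ell,\dots$ and at $j=L$. By (4), linear interpolation recovers $u$ up to $O(\theta r)$. The number of possible records is at most $\exp(O(\theta^{-4/5}\log(e/\theta)))$.

Thus, for a suitable $\sigma^2\asymp|I|r/h$, the class $\{g_I^y-g_I^{\bar y}:y\in\mathcal Y_r\}$ has norms below $\sigma$ and
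$$\log N_{[\,]}(\tau\sigma)\lesssim\tau^{-8/5}\log(e/\tau),\qquad0<\tau\le1.$$
The square root of the right side is integrable. By (1) and $r\ge1/M$,
$$\Big\|\sup_{y\in\mathcal Y_r}|P_n(g_I^y-g_I^{\bar y})|\Big\|_8\lesssim\sqrt{|I|r/M}.$$

Every $I$ is a disjoint union of dyadic intervals, at most two of each length. There are at most $L/\ell$ dyadic intervals of length $\ell$. Summing over dyadic $\ell\le L$ gives
$$\|Z(r)\|_8\lesssim L\sum_\ell(L/\ell)^{1/4}(L/\ell)^{1/8}\sqrt{\ell r/M}\lesssim\lambda\sqrt r.$$
The same argument for the single function $g_I^{\bar y}$, with $\sigma^2\asymp|I|/h$, proves the second part of (6).

*Step 3: closing the estimate.* Put $S=\lambda^{-3/2}\sum_{i\ge0}2^{-3i/4}Z(2^i\lambda)$. By (6), $\|S\|_8\lesssim1$. For a chain as in the statement, let $t=\max\{1,\|u\|/\lambda\}$. Then $Z(\lambda t)\le2\lambda^{3/2}St^{3/4}$, and (5) gives
$$[\Delta(u-U)]\lesssim\lambda^{3/2}(St^{3/4}+1)+h\lambda t.\tag{7}$$
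In particular $t\lesssim1+[\Delta U]/\lambda+St^{3/4}+ht$. As $h$ is small, this implies
$$t\lesssim T_0:=1+[\Delta U]/\lambda+S^4,\qquad\mathbb ET_0^2\lesssim1.$$
Let $T$ be a large constant multiple of $T_0$. Part (a) and the bound on $U$ follow from (4).

By (7), $[\Delta(u-U)]\lesssim\lambda(\sqrt\lambda+h)T_0$. Subtracting from $u-U$ the affine sequence with the same end values and applying (4) gives (c).

Finally,
$$|\bar z_{j+1}-\bar z_j|=|\rho_j(\bar y)|\lesssim h^2|\bar z_{j+1}-\bar z_j|+h^4,$$
so $|\bar z_{j+1}-\bar z_j|\lesssim h^4$. Therefore $\operatorname{osc}(y)\lesssim[\Delta u]+L^2h^3\lesssim\lambda T_0+h$, which is (b). ∎

**Proposition 7 (Size of the linear term).** Fix $\alpha>0$ and let $i/L\in[\alpha,1-\alpha]$. Then $\operatorname{Var}U_i\asymp\lambda^2$. The distribution function of $U_i$ is within $O(M^{-1/2})$ of that of a centered Gaussian with the same variance. Here the constants also depend on $\alpha$.

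*Proof.* We have $U_i=P_nH_i$, where $H_i=\sum_jG_{ij}g_j^{\bar y}$ is centered and $|H_i|\lesssim L/h$. Grouping the terms by the cells of $\bar y$ gives
$$\operatorname{Var}U_i=\frac4{nh^2}\sum_{j=1}^L\big(G_{i,j-1}F'(\bar b_{j-1})+G_{ij}F'(\bar b_j)\big)^2\,\frac{\operatorname{Var}(X_1\mid X_1\in\bar{\mathcal C}_j)}{P(\bar{\mathcal C}_j)}.\tag{8}$$
The last fraction has order $h$, and $G_{ij}\ge0$. Hence $\operatorname{Var}U_i\asymp L^3/M$. The Berry–Esseen error is $O(L/(nh\lambda))=O((LM)^{-1/2})$. ∎

### 3.3 Stability in the case of few centers

*Proof of the upper bound in Theorem 1.* We may assume $k\le n^{1/4}$. Apply Proposition 6 to a population chain of length $k$ from $0$ to $1$. Then $h=1/k$ and $\lambda=k^2/\sqrt n$, and every fixed point has $u_0=u_k=0$. Matching cells by their indices gives
$$d_{\rm MM}(\mathcal C,\mathcal C')\le\sum_j\Big|\int_{y_j}^{y'_j}p\Big|\lesssim\max_j|u_j-u_j'|.\tag{9}$$
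By part (a), $\operatorname{Instab}(k,n)\lesssim\lambda+1/M\lesssim\lambda$. ∎

*Proof of Theorem 2.* Two fixed points of the same sample share the vector $U$. By (9) and part (c), their largest distance has expectation $O(\lambda(\sqrt\lambda+h)+1/M)=o(\lambda)$.

Now take independent samples. Outside an event of probability $O(1/M+\lambda^2)=O(\lambda^2)$, Proposition 6 applies to both, and all $|u_j|$ and $|u'_j|$ are at most $1/100$. Each cell then shares more than half its mass with the cell of the same index. So the first inequality in (9) is an equality. Using (c), and Cauchy–Schwarz on the exceptional event, we obtain
$$\operatorname{Instab}(k,n)=\frac1k\sum_ip(\bar y_i)\,\mathbb E|U_i-U_i'|+o(\lambda).$$

By (3), $\bar z_j=(1+o(1))/k$ and $\bar y_j=j/k+o(1)$ uniformly in $j$. The last fraction in (8) is thus $(1+o(1))\,h/(12F'(\bar b_j)^2p(\bar y_j))$. If $i/k\to s\in(0,1)$, it follows that
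$$\lambda^{-2}\operatorname{Var}U_i\to\sigma(s)^2:=\frac43\int_0^1\frac{G(s,t)^2}{p(t)}\,dt.$$
Proposition 7 and the bounded second moments give $\lambda^{-1}\mathbb E|U_i-U_i'|\to2\sigma(s)/\sqrt\pi$. Dominated convergence proves the formula. For $p=1$, use $\int_0^1G(s,t)^2dt=s^2(1-s)^2/3$. ∎

### 3.4 Instability for every initialization

Put $\Lambda=\min\{1,k^2/\sqrt n\}=1/(h_1^2\sqrt n)$. By conditioning on the second run and using Corollary 5, we reduce the lower bound in Theorem 1 to the following statement.

**Proposition 8 (No partition can be followed).** There is a constant $C$ such that the following holds for $C\le k\le n/C$. Let $\mathcal D$ be a deterministic partition of $[0,1]$ into $k$ intervals of length at most $4h_1$. Then the output $\mathcal C$ of every $k$-means procedure satisfies $\mathbb E\,d_{\rm MM}(\mathcal C,\mathcal D)\gtrsim\Lambda$.

*Proof.* We first choose a small constant $\eta>0$. We then take $C$ so large that $h_1$ and $k/n$ are sufficiently small in terms of $\eta$. Implied constants below do not depend on $\eta$. Put $\gamma=\eta^2\Lambda$.

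Write $\mathcal C(x)$ and $\mathcal D(x)$ for the cells containing a position $x$. Call $x$ *good* if their corresponding end points differ by at most $\gamma|\mathcal D(x)|$, and *bad* otherwise.

Consider an optimal matching $\pi$. The cells $\mathcal D_j$ with $|\mathcal D_j\triangle\mathcal C_{\pi(j)}|>\gamma|\mathcal D_j|$ have total length $O(d_{\rm MM}/\gamma)$. For every other $j$, all points of $\mathcal D_j\cap\mathcal C_{\pi(j)}$ are good. Hence $\beta(x)=\Pr(x\text{ is bad})$ satisfies
$$\int_0^1\beta\lesssim\frac{\mathbb E\,d_{\rm MM}(\mathcal C,\mathcal D)}\gamma.$$
It suffices to derive a contradiction from the assumption $\int\beta\le10^{-5}$.

*Step 1: choosing a window.* The cells of $\mathcal D$ shorter than $1/(4k)$ have total length at most $1/4$. By the Markov and Hardy–Littlewood inequalities, there is therefore an $x_0\in[0,1/2]$ such that

- $h:=|\mathcal D(x_0)|$ lies in $[1/(4k),4h_1]$;
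- $\beta(x_0)$, and the average of $\beta$ over any interval containing $x_0$, are at most $10^{-3}$.

Define $M$ and $N$ from this $h$, and let $A=[x_0,x_0+\eta Nh]$. By the choice of $C$, the number $\eta N$ is large. Pick $x_1$ in the middle tenth of $A$ and $x_2$ in its last tenth, with $\beta(x_1),\beta(x_2)\le10^{-2}$. Let $a_i$ be the left end point of $\mathcal D(x_i)$.

With probability at least $1/2$, all of the following occur: $\Omega(A,h)$ holds, the three points $x_i$ are good, and the bad part of $A$ has length at most $|A|/20$.

On this event, $\mathcal C(x_0)$ has length within $2\gamma h$ of $h$. Apply (3) to the first $\lfloor N\rfloor$ cells meeting $A$, or to all of them if there are fewer. Their lengths lie in $[0.99h,1.01h]$, so they already cover $A$. Since the $x_i$ are good, we also get $|\mathcal D(x_i)|\le2h$.

Consider the chain from the left end of $\mathcal C(x_0)$ to the left end of $\mathcal C(x_2)$, and let $L$ be its length. It belongs to the deterministic set $\mathcal T_L$ of sequences $y_0<\dots<y_L$ such that

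1. all increments lie in $[0.99h,1.01h]$;
2. $|y_0-a_0|\le2\gamma h$, $|y_L-a_2|\le2\gamma h$, and $|y_i-a_1|\le2\gamma h$ for some $i\in[L/4,3L/4]$;
3. the part of $[y_0,y_L]$ that is bad for the cells of $y$ has length at most $|A|/15$.

Only values $L\asymp\eta N$ have $\mathcal T_L\ne\emptyset$. We will show that $\bigcup_L\mathcal T_L$ contains a chain with probability less than $1/2$.

*Step 2: different numbers of cells force a large oscillation.* We claim that
$$\operatorname{osc}(y)+\operatorname{osc}(y')\ge|L-L'|/100\qquad\text{for }y\in\mathcal T_L,\ y'\in\mathcal T_{L'}.\tag{10}$$
Suppose this fails with $q=L'-L\ge1$. Let $\iota$ and $\tilde\iota$ be the piecewise linear functions with $\iota(y_j)=j$ and $\tilde\iota(y'_j)=j$. Consider $\chi=\tilde\iota-\iota$ on their common domain $J$, which has length at least $0.8|A|$.

The end values of $\chi$ are $O(\gamma)$ and $q+O(\gamma)$. The slopes of $\iota$ differ from each other by at most $\operatorname{osc}(y)/|J|$, and similarly for $\tilde\iota$. Hence every slope of $\chi$ is at least $0.98q/|J|$. So $\chi$ is within $0.01$ of an integer on a set of length at most
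$$\frac{0.02(q+1)}{0.98q}|J|<\frac{|J|}{20}.$$
On the other hand, at a point that is good for both sequences, the two cells have end points within $4\gamma h$ of each other. There $\chi$ is within $O(\gamma)$ of an integer. By property 3, such points fill more than half of $J$. This contradiction proves (10).

Let $L_*$ minimize $\inf_{y\in\mathcal T_L}\operatorname{osc}(y)$. It is deterministic, and (10) gives
$$\operatorname{osc}(y)\ge|L-L_*|/200\qquad\text{for all }y\in\mathcal T_L.\tag{11}$$

*Step 3: excluding $L\ne L_*$.* For each relevant $L$, apply Proposition 6 to a population chain of length $L$ from $a_0$ to $a_2$. Denote its parameters by $h_L,\lambda_L,T_L$. We have $h_L\in[0.98h,1.02h]$ and
$$\lambda_L^2\asymp\eta^3N^3/M=\eta^3\min\{1,1/(nh^4)\}.$$
Since $h\le4h_1$, this gives
$$\eta^{3/2}\Lambda\lesssim\lambda_L\lesssim\eta^{3/2},\qquad\gamma\lesssim\sqrt\eta\,\lambda_L.$$
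In particular, every chain in $\mathcal T_L$ has $|u_0|,|u_L|\le3\gamma\le\lambda_L$, as Proposition 6 requires.

By (11) and part (b), such a chain with $L\ne L_*$ forces $\lambda_LT_L\ge|L-L_*|/400$, unless the event of Proposition 6 fails. The probability that there is such a chain for some $L\ne L_*$ is thus at most a constant times
$$\frac NM+\sum_{q\ge1}\frac{\eta^3}{q^2}\lesssim M^{-2/3}+\eta^3.$$

*Step 4: excluding $L=L_*$.* Write $\lambda=\lambda_L$ and $T=T_L$. Outside an event of probability $O(1/M+\sqrt\eta)$, Proposition 6 applies and $T\le\eta^{-1/4}$.

Suppose that $\mathcal T_L$ then contains a chain. Part (a) gives $\max_j|u_j|\le1/10$, so the index $i$ in property 2 satisfies $|\bar y_i-a_1|<h_L/4$. Because $\bar y$ is regular, at most one index has this property, and it does not depend on the sample. Since $\sqrt\lambda+h_L\lesssim\eta^{3/4}$, part (c) gives
$$\Big|U_i-\frac{a_1-\bar y_i}{h_L}\Big|\le6\gamma+\lambda(\sqrt\lambda+h_L)T\lesssim\sqrt\eta\,\lambda.$$
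By Proposition 7, this has probability $O(\sqrt\eta+M^{-1/2})$.

Altogether, $\bigcup_L\mathcal T_L$ contains a chain with probability $O(\sqrt\eta+M^{-1/2})<1/2$. This contradicts Step 1, and completes the proofs of Proposition 8 and Theorem 1. ∎

## 4. Towards higher dimensions: deforming the sample

In higher dimensions there is no difference equation, and the shape of the optimal cells is unknown. For the ideal algorithm we can do without both.

**Theorem 9 (Instability in dimensions two and three).** Under Assumption 2 there is a constant $C$, depending only on $f$, such that the ideal algorithm satisfies
$$\operatorname{Instab}(k,n)\ge1/C\qquad\text{whenever }Cn^{d/4}\le k\le n/C.$$

The idea is to move the sample along a flow that preserves $P$. Moving it by a fraction of a cell has little effect on the optimal cost. This forces the *mean* squared distance to the nearest center to have almost no curvature along the flow (Section 4.2). For each individual sample, however, the squared distance is curved inside every cell. So the centers must vary from sample to sample (Section 4.3).

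In this section $h=k^{-1/d}$ and $m=n/k$. We write $r(x)$ for the distance from $x$ to the nearest optimal center. For functions on the cube, $\|\cdot\|_1$ is the $L^1(P)$ norm.

### 4.1 The distance to the nearest center

**Proposition 10 (Moments and overfitting).** We have $\mathbb Er(x)^4\lesssim h^4$ uniformly in $x\in[0,1]^d$. Moreover,
$$\Gamma:=\mathbb E(P-P_n)r^2\lesssim h^2m^{-1/5}.$$

*Proof.* At least $3k/4$ centers have at most $4m$ sample points. Divide the domain into at most $k/2$ cubes of diameter $O(h)$. At most $k/2$ centers are alone in their cube. So some center has at most $4m$ points and another center within distance $O(h)$. It is the mean of its points, so removing it increases $W_n$ by $O(mh^2)$.

If $r(x)>t$, inserting a center at $x$ saves at least $t^2/3$ for each sample point within distance $t/3$ of $x$. By optimality there are $O(mh^2/t^2)$ such points. For $t\le\sqrt d$, their expected number is $\gtrsim m(t/h)^d$. The Chernoff bound gives $\Pr(r(x)>t)\le\exp(-(t/h)^d/C)$ for $t\ge Ch$. This proves the first claim.

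Now divide the domain into congruent cubes $Q_i$ with midpoints $x_i$ and side of order $\delta h$, where $\delta=m^{-1/(d+2)}$. On $Q_i$ we have $|r^2-r(x_i)^2|\lesssim\delta h(r(x_i)+h)$. Therefore
$$|(P-P_n)r^2|\lesssim\sum_ir(x_i)^2|(P_n-P)(Q_i)|+\delta h\sum_i(r(x_i)+h)(P_n+P)(Q_i).$$
The standard deviation of $P_n(Q_i)$ is $\lesssim(m\delta^d)^{-1/2}P(Q_i)=\delta P(Q_i)$. Cauchy–Schwarz now gives $\Gamma\lesssim\delta h^2$. ∎

Primes will refer to an independent run.

**Proposition 11 (Close partitions have close centers).** We have
$$\mathbb E\|r^2-r'^2\|_1\lesssim h^2\big(m^{-1/5}+\operatorname{Instab}(k,n)\big)^{1/4}.$$

*Proof.* Let $\mu_j$ be the $P$-mean of $\mathcal C_j$, and let $W^*=\min_cP[\min_j|x-c_j|^2]$. Replacing each $c_j$ by $\mu_j$ shows that
$$\mathcal E:=\sum_jP(\mathcal C_j)|c_j-\mu_j|^2\le Pr^2-W^*.$$
Since $\mathbb EP_nr^2\le W^*$, we have $\mathbb E\mathcal E\le\Gamma$.

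Label the cells by an optimal matching. Put $A_j=\mathcal C_j\cap\mathcal C_j'$, and let $S$ be the complement of $\bigcup_jA_j$, so that $P(S)=d_{\rm MM}$. We have
$$\int_{A_j}(x-c_j)\,dP=P(\mathcal C_j)(\mu_j-c_j)-\int_{\mathcal C_j\setminus A_j}(x-c_j)\,dP.$$
Subtracting the same identity for $c'_j$ and summing norms gives
$$\sum_jP(A_j)|c_j-c_j'|\le\sqrt{\mathcal E}+\sqrt{\mathcal E'}+\int_S(r+r')\,dP.$$
On $A_j$ we have $|r-r'|\le|c_j-c_j'|$, and on $S$ we have $|r-r'|\le r+r'$. Hence
$$\mathbb E\|r-r'\|_1\lesssim\sqrt\Gamma+h\sqrt{\operatorname{Instab}(k,n)}.$$
Finally, $(\mathbb E\|r^2-r'^2\|_1)^2\le\mathbb E\|r-r'\|_1\cdot\mathbb EP(r+r')^3$. Now apply Proposition 10. ∎

### 4.2 The mean squared distance is almost flat

Choose a smooth function $\psi$ with compact support in the ball where $f$ is $C^2$, equal to the second coordinate on a smaller ball $B$. Define the vector field $v=(\partial_2\psi,-\partial_1\psi)/f$, with third component zero if $d=3$. Then $v$ is $C^2$ and $|v|\gtrsim1$ on $B$. Since $\operatorname{div}(fv)=0$, its flow $\phi_t$ preserves $P$. Put
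$$\Delta_tg=g\circ\phi_t+g\circ\phi_{-t}-2g,$$
and note that $\|\Delta_tg\|_1\le4\|g\|_1$.

**Proposition 12 (Flatness of the mean).** The function $\bar g(x)=\mathbb Er(x)^2$ satisfies
$$\|\Delta_t\bar g\|_1\lesssim t\,n^{1/4}h^2+\Gamma\qquad\text{for }0<t\le1.$$

*Proof.* Write $V$ for the optimal $k$-means cost of a finite point set. Let $V_n=V(X_1,\dots,X_n)$, and put
$$a(x)=\mathbb E\,[V(X_1,\dots,X_n,x)-V_n].$$
Keeping the old centers shows that $0\le V(X_1,\dots,X_n,x)-V_n\le r(x)^2$. Thus $a\le\bar g$, and the Efron–Stein inequality gives $\operatorname{Var}V_{n+1}\lesssim nh^4$.

By exchangeability, $\mathbb EV_n\le\frac n{n+1}\mathbb EV_{n+1}$. So $Pa\ge\mathbb EV_n/n=P\bar g-\Gamma$, and hence $\|\bar g-a\|_1\le\Gamma$. It remains to bound $\Delta_ta$.

Let $X=(X_1,\dots,X_{n+1})$ and
$$D=V(\phi_tX)+V(\phi_{-t}X)-2V(X).$$
For $|s|\le1$, the vector $\phi_sx-\phi_sc$ and its first two derivatives in $s$ are $O(|x-c|)$. Therefore
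$$|\phi_tx-\phi_tc|^2+|\phi_{-t}x-\phi_{-t}c|^2\le(2+Ct^2)|x-c|^2.$$
Moving the optimal centers along with the sample gives $D\le Ct^2V(X)$. A grid of centers shows that $V(X)\lesssim nh^2$.

Since the flow preserves $P$, we have $\mathbb ED=0$. The one-sided bound therefore implies $\mathbb E|D|\lesssim t^2nh^2$. The variance bound gives $\mathbb ED^2\lesssim nh^4$. By interpolation,
$$(\mathbb E|D|^{4/3})^{3/4}\le(\mathbb E|D|)^{1/2}(\mathbb ED^2)^{1/4}\lesssim t\,n^{3/4}h^2.$$

Invariance of $P$ also gives $\mathbb E[D\mid X_i]=\Delta_ta(X_i)$. Let $\zeta=\operatorname{sign}(\Delta_ta)$ and $Y=\sum_{i=1}^{n+1}(\zeta(X_i)-P\zeta)$. Then $\mathbb EY^4\lesssim n^2$, and Hölder's inequality yields
$$(n+1)\|\Delta_ta\|_1=\mathbb E[DY]\lesssim t\,n^{5/4}h^2.\qquad∎$$

### 4.3 Each realization is curved

**Proposition 13 (Curvature inside cells).** There is a constant $\rho\in(0,1)$ such that $\mathbb E\|\Delta_{\rho h}(r^2)\|_1\gtrsim h^2$ for all sufficiently large $k$.

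*Proof.* Put $t=\rho h$. By Proposition 10 there is a constant $K$ such that $\{x\in B:r(x)>Kh\}$ has expected volume at most $|B|/4$.

Intersect each Voronoi cell with the ball of radius $Kh$ around its center. The result is convex and has surface area $O((Kh)^{d-1})$. Its points within distance $t\sup|v|$ of its boundary thus have volume $O(t(Kh)^{d-1})$. Over all $k$ cells this amounts to $O(\rho K^{d-1})$, which is at most $|B|/4$ for small $\rho$.

The remaining points of $B$ have expected volume at least $|B|/2$. For such a point $x$, the three points $x,\phi_tx,\phi_{-t}x$ have the same nearest center $c$, and $|x-c|\le Kh$. Hence
$$\Delta_t(r^2)(x)=|\phi_tx-x|^2+|\phi_{-t}x-x|^2+2(x-c)\cdot(\phi_tx+\phi_{-t}x-2x).$$
This equals $2t^2|v(x)|^2+O(t^3+Kht^2)$, which is $\gtrsim t^2$ once $h$ is small. ∎

*Proof of Theorem 9.* Take $t=\rho h$. By Jensen's inequality,
$$4\,\mathbb E\|r^2-r'^2\|_1\ge4\,\mathbb E\|r^2-\bar g\|_1\ge\mathbb E\|\Delta_t(r^2)\|_1-\|\Delta_t\bar g\|_1.$$
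The first term on the right is $\gtrsim h^2$ by Proposition 13. By Propositions 10 and 12, the second is $O(h^2(n^{1/4}h+m^{-1/5}))$. In the range of the theorem, $n^{1/4}h\le C^{-1/d}$ and $m\ge C$. For large $C$ we conclude that $\mathbb E\|r^2-r'^2\|_1\gtrsim h^2$.

Proposition 11 now gives $m^{-1/5}+\operatorname{Instab}(k,n)\gtrsim1$. Increasing $C$ once more finishes the proof. ∎

## 5. Conclusions and outlook

With few centers, the initialization can decide whether $k$-means is stable. With many centers on the line, it has no influence on the order of the instability. That order is maximal from $k\asymp n^{1/4}$ on, when each cell still contains about $n^{3/4}$ points. Below the threshold, Theorem 2 identifies $k^2/\sqrt n$ as the right normalization of stability scores for large $k$. Theorem 9 shows that, in contrast with the fixed-$k$ theory, even a unique population optimum cannot keep the ideal algorithm stable in dimensions two and three.

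The balance between elasticity and random forces comes from the physics of disordered systems (Larkin, 1970; Imry and Ma, 1975). Deforming in two opposite directions to cancel the first-order cost is a classical device. It was applied to random fields by Aizenman and Wehr (1990), and quantitatively by Dario, Harel and Peled (2021). In Section 4, the flows that preserve $P$ take the place of their continuous symmetry. On the line, the restoring effect of many centers is related to eventual uniqueness results for free-knot splines (Barrow et al., 1978). The chaining and peeling in Section 3.2 are standard empirical process tools.

Several questions remain open. For $d=2,3$ we prove only instability, and only for the ideal algorithm. We do not know whether stability can persist up to $n^{d/4}$. For $d\ge4$ the range in Theorem 9 would be empty. On the line we have not treated densities with unbounded support, or $k>n/C$. Finally, our lower bounds use resampling. Theorem 2 shows that randomizing the initialization alone detects a vanishing fraction of the instability below $n^{1/4}$, but we have not determined how much it detects above the threshold.
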